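\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pM}{p^T_M}
\newcommand{\Cu}{\underline{C}}
\newcommand{\I}{\mathcal{I}}

\title{A short proof of the convergence to optimal Dirac controls\\ for time-periodic bistable ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a bistable differential equation with time-periodic coefficients, controlled by a single short release of individuals. Nadin, Nahmani and Vauchelet showed that, as the release becomes instantaneous, the least amount needed for population replacement tends to the minimum of a function built from the carrying capacity and the threshold periodic solution, and that the optimal release times accumulate at minimizers of this function. We give a short, self-contained proof of their theorem under the same hypotheses. On the time scale of the release, the equation depends continuously on the duration, the date and the amount, even when the duration is zero. All the assertions of the theorem follow from this continuity.

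\medskip
\noindent\textbf{Keywords:} Time-periodic differential equation, bistability, impulsive control, continuous dependence, population replacement

\smallskip
\noindent\textbf{MSC:} 34H05, 49J15, 92D25
\end{abstract}

\section{Introduction and main results}

\subsection{Biological motivation}

In a population replacement program, individuals of a new type, such as mosquitoes carrying the bacterium \textit{Wolbachia}, are released among a resident population. When the dynamics is bistable, the new type takes over only if its proportion is pushed above a threshold. In a seasonal environment the cost of doing so varies along the year, and one looks for the cheapest date.

For a constant environment, the work \cite{almeida19} derives a scalar control equation for this proportion from a competitive system, and \cite{almeidachap} minimizes the amount needed to reach the threshold. Instant releases are studied in \cite{almeida24} for an epidemiological model. The periodic problem is due to Nadin, Nahmani and Vauchelet \cite{nnv}, whose main theorem identifies the optimal amount and date in the limit of short releases.

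The present article gives a simpler proof of that theorem. No result of \cite{nnv} is assumed: from the theory of differential equations we only use the Cauchy--Lipschitz theorem and Gr\"onwall's inequality.

\subsection{Differential equation without control}

Without any release, the proportion $p$ of the new type solves
\begin{equation}\label{ODE}
p'(t)=f\bigl(t,p(t)\bigr).
\end{equation}
The hypotheses on $f:\R_+\times[0,1]\to\R$ are those of \cite{nnv}:
\begin{enumerate}[label=\textbf{(H\arabic*)},leftmargin=4em,itemsep=1pt]
\item $f\in\mathcal{C}^2(\R_+\times[0,1])$;
\item $f(t+T,p)=f(t,p)$ for all $(t,p)$, where $T>0$ is fixed;
\item $f(\cdot,0)\equiv f(\cdot,1)\equiv0$;
\item $\int_0^T\partial_pf(t,\bar p)\,\dd t<0$ for $\bar p\in\{0,1\}$.
\end{enumerate}
Every $T$-periodic function of time is extended to $\R$ by periodicity. We first describe the threshold.

\begin{proposition}\label{threshold}
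The ODE \eqref{ODE} has a largest $T$-periodic solution with values in $(0,1)$, denoted $\pM$. A solution $p:[t_0,+\infty)\to[0,1]$ of \eqref{ODE} tends to $1$ if and only if $p(t_0)>\pM(t_0)$.
\end{proposition}

\begin{remark}
This is known, see \cite{contri} (Lemma 5.1) and \cite{nnv} (Propositions 2 and 3, Remark 1). For completeness we include a condensed form of the classical Poincar\'e map argument used there.
\end{remark}

\subsection{Optimal control problem}

An amount $C$ is released at a constant rate during a time $1/S$, the release ending at $t_0\geqslant1/S$. The proportion is then the absolutely continuous solution of
\begin{equation}\label{control}\tag{$\mathcal{S}_{S,C,t_0}$}
\begin{cases}
p_S'(t)=f\bigl(t,p_S(t)\bigr)+\dfrac{CS}{K(t)}\,\mathbf{1}_{[t_0-\frac1S,\,t_0]}(t)\,g\bigl(p_S(t)\bigr)\quad\text{for a.e. }t>0,\\[4pt]
p_S(0)=0,
\end{cases}
\end{equation}
where the weight $g$ and the carrying capacity $K$ satisfy:
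\begin{enumerate}[label=\textbf{(H\arabic*)},leftmargin=4em,itemsep=1pt,start=5]
\item $g:[0,1]\to\R$ is a Lipschitz function which decreases from $g(0)=1$ to $g(1)=0$;
\item $K:\R_+\to\R$ is positive, continuous and $T$-periodic.
\end{enumerate}
In particular $g>0$ in $[0,1)$. The release is called \emph{successful} if $p_S(t)\to1$ as $t\to+\infty$, and we set
\[
\I_S:=\bigl\{C>0:\text{ the release of $C$ is successful for some }t_0\geqslant1/S\bigr\},\qquad C_S^*:=\inf\I_S .
\]
Success is a strict inequality by Proposition \ref{threshold}, so an optimal date is defined as one at which the critical amount $C_S^*$ leads exactly to the threshold.

\begin{definition}
When $\I_S\neq\emptyset$, a time $t_0\geqslant1/S$ is a \emph{minimizer} of $\I_S$ if the solution $p_S^*$ of $(\mathcal{S}_{S,C_S^*,t_0})$ satisfies $p_S^*(t_0)=\pM(t_0)$.
\end{definition}

\subsection{Asymptotic minimization problem}

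The limit problem involves the quantities
\[
G(p):=\int_0^p\frac{\dd x}{g(x)}\quad(0\leqslant p<1),\qquad
\Cu(t):=K(t)\,G\bigl(\pM(t)\bigr),\qquad
C^*:=\min_{[0,T]}\Cu>0.
\]

\paragraph{Rescaled control equation.}
For $\eps\geqslant0$, $t_0\in\R$ and $C\geqslant0$, let $y$ solve
\begin{equation}\label{rescaled}
\begin{cases}
y'(\tau)=\eps f\bigl(t_0+\eps\tau,y(\tau)\bigr)+\dfrac{C}{K(t_0+\eps\tau)}\,g\bigl(y(\tau)\bigr)\quad\text{for }\tau\in[-1,0],\\[4pt]
y(-1)=0,
\end{cases}
\end{equation}
and measure its final position relative to the threshold by
\[
\boxed{F(\eps,t_0,C):=y(0)-\pM(t_0).}
\]
This one function describes both the short releases ($\eps=1/S$) and the instant ones ($\eps=0$).

\begin{proposition}\label{gap}
The function $F$ is well defined and has the following properties.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item It is continuous in $[0,+\infty)\times\R\times[0,+\infty)$, $T$-periodic in $t_0$, and negative when $C=0$.
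\item The solution of \eqref{control} satisfies $p_S(t_0)-\pM(t_0)=F(1/S,t_0,C)$, and the release is successful if and only if this number is positive.
\item $F(0,t_0,C)$ has the same sign (positive, zero or negative) as $C-\Cu(t_0)$.
\end{enumerate}
\end{proposition}

\paragraph{Main result.}
We can now state the theorem of Nadin, Nahmani and Vauchelet.

\begin{theorem}[\cite{nnv}, Theorem 1]\label{main}
Assume (H1) to (H6).
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item For $S$ large enough, $\I_S$ is non-empty, so that $C_S^*$ is finite, and $\I_S$ has a minimizer in $[1/S,1/S+T]$.
\item $C_S^*\to C^*$ as $S\to+\infty$.
\item Let $S_n\to+\infty$ and let $t_n$ be any minimizer of $\I_{S_n}$, reduced modulo $T$ if the sequence $(t_n)$ is unbounded. Then $(t_n)$ has a convergent subsequence, and each of its accumulation points is a global minimizer of $\Cu$.
\end{enumerate}
\end{theorem}

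The reduction modulo $T$, implicit in \cite{nnv}, is needed because $t_0+T$ is a minimizer whenever $t_0$ is. If $\Cu$ has a single minimizer modulo $T$, then (iii) gives the convergence modulo $T$ of the whole sequence.

\begin{remark}
The proof in \cite{nnv} (Subsections 3.1 and 3.2), which is the only one we know of, first obtains the limit of $p_S$ for fixed $t_0$ and $C$. This requires a total variation estimate, Helly's selection theorem, a weak formulation and the Arzel\`a--Ascoli theorem, and yields the upper bound on $\limsup C_S^*$. Three separate arguments by differential inequalities then give the non-emptiness of $\I_S$, the lower bound and the convergence of the minimizers. Here all these steps are replaced by the joint continuity of $F$.
\end{remark}

\begin{remark}
Stretching time across an impulse is a classical idea, see \cite{bressan-rampazzo}, and the rescaling \eqref{rescaled} appears, for fixed $t_0$ and $C$, in the proof of Proposition 4 of \cite{nnv}. The jump formula behind Proposition \ref{gap}(iii) is also found in \cite{nedeljkov} and \cite{almeida24}. What we add is to pose the whole optimization problem on \eqref{rescaled}, with its three parameters varying together. Our final extraction follows the usual pattern for the convergence of minimizers under $\Gamma$-convergence, an approach which is mentioned without details in \cite{nnv} (Remark 4) and is applied to a different limit in \cite{almeida19}.
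\end{remark}

The last proposition is not used in the proof of Theorem \ref{main}. It confirms that our minimizers are exactly those of \cite{nnv}, which are introduced through property (b), and that they are optimal in the practical sense (c).

\begin{proposition}\label{meaning}
Let $\I_S\neq\emptyset$, let $t_0\geqslant1/S$ and let $p_S^*$ solve $(\mathcal{S}_{S,C_S^*,t_0})$. The following are equivalent:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $t_0$ is a minimizer of $\I_S$;
\item $p_S^*<\pM$ in $[0,t_0)$ and $p_S^*=\pM$ in $[t_0,+\infty)$;
\item for every $C>C_S^*$, the release of $C$ ending at $t_0$ is successful.
\end{enumerate}
\end{proposition}

\subsection{Outline of the article}

Section \ref{sec-ode} recalls two textbook facts and proves Proposition \ref{threshold}. Section \ref{sec-control} contains the proofs of Proposition \ref{gap}, Theorem \ref{main} and Proposition \ref{meaning}, in this order.

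\section{Differential equation without control}\label{sec-ode}

\subsection{Two standard facts}\label{facts}

Let $h:[a,b]\times[0,1]\to\R$ be continuous and $\ell$-Lipschitz in its second variable, with $h(\cdot,0)\geqslant0$ and $h(\cdot,1)\equiv0$. We use the following facts (see \cite{teschl}, Chapter 2).

First, by the Cauchy--Lipschitz theorem, each initial value $y(a)\in[0,1]$ gives a unique solution $y:[a,b]\to[0,1]$ of $y'=h(t,y)$, and distinct solutions never meet. In particular $y<1$ if $y(a)<1$. (To see that $y$ remains in $[0,1]$, extend $h$ by $h(t,0)$ for $y<0$ and by $0$ for $y>1$.)

Second, if $\tilde y:[a,b]\to[0,1]$ solves $\tilde y'=\tilde h(t,\tilde y)$ with $\tilde h$ continuous, Gr\"onwall's inequality gives
\begin{equation}\label{gronwall}
\max_{[a,b]}|y-\tilde y|\leqslant e^{\ell(b-a)}\Bigl(|y(a)-\tilde y(a)|+(b-a)\,\|h-\tilde h\|_\infty\Bigr).
\end{equation}
By (H1) to (H3), both facts apply to $h=f$ on any compact interval, with $\ell=L:=\|\partial_pf\|_\infty$.

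\subsection{Threshold periodic solution, proof of Proposition \ref{threshold}}

\begin{proof}[Proof of Proposition \ref{threshold}]
Let $p(\cdot\,;x)$ be the solution of \eqref{ODE} with $p(0;x)=x$. The Poincar\'e map $P(x):=p(T;x)$ is continuous by \eqref{gronwall}, and its fixed points are the initial values of the $T$-periodic solutions. For $\bar p\in\{0,1\}$ and $x\in(0,1)$, integrating the derivative of $\ln|p(t;x)-\bar p|$ gives
\[
\frac{P(x)-\bar p}{x-\bar p}=\exp\int_0^T\frac{f\bigl(t,p(t;x)\bigr)}{p(t;x)-\bar p}\,\dd t
\;\xrightarrow[x\to\bar p]{}\;\exp\int_0^T\partial_pf(t,\bar p)\,\dd t<1 .
\]
The limit holds because $f(t,\bar p)=0$, $p(t;x)\to\bar p$ and the integrand is bounded by $L$; the inequality is (H4). Hence, in $(0,1)$, we have $P(x)<x$ near $0$ and $P(x)>x$ near $1$. So $P$ has a largest fixed point $x_M$ in $(0,1)$, and $P(x)>x$ in $(x_M,1)$. Since solutions do not cross, $\pM:=p(\cdot\,;x_M)$ is the largest $T$-periodic solution with values in $(0,1)$.

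If $p(t_0)\leqslant\pM(t_0)$, then $p\leqslant\max\pM<1$ from $t_0$ on, and $p$ does not tend to $1$. If $p(t_0)>\pM(t_0)$, the numbers $x_n:=p(nT)$, for $nT\geqslant t_0$, lie in $(x_M,1]$ and satisfy $x_{n+1}=P(x_n)\geqslant x_n$. They converge to a fixed point of $P$ larger than $x_M$, that is, to $1$. By \eqref{gronwall}, $1-p\leqslant e^{LT}(1-x_n)$ in $[nT,(n+1)T]$, so $p$ tends to $1$.
\end{proof}

\section{Optimal control problem}\label{sec-control}

\subsection{Rescaled control equation, proof of Proposition \ref{gap}}

\begin{proof}[Proof of Proposition \ref{gap}]
Write $\lambda=(\eps,t_0,C)$ and let $h_\lambda(\tau,y)$ be the right-hand side of \eqref{rescaled}. It satisfies the assumptions of Subsection \ref{facts}, so $y$ exists, is unique and takes its values in $[0,1)$.
\begin{enumerate}[label=(\roman*)]
\item The map $(\lambda,\tau,y)\mapsto h_\lambda(\tau,y)$ is continuous, including at $\eps=0$. Thus $h_\mu\to h_\lambda$ uniformly on the compact set $[-1,0]\times[0,1]$ as $\mu\to\lambda$, and \eqref{gronwall} shows that $y(0)$, hence $F$, is continuous in $\lambda$. Periodicity is inherited from $f$, $K$ and $\pM$. If $C=0$, then $y\equiv0$ and $F=-\pM(t_0)<0$.

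\item We have $p_S\equiv0$ in $[0,t_0-1/S]$, so $\tau\mapsto p_S(t_0+\tau/S)$ solves \eqref{rescaled} with $\eps=1/S$. Therefore $p_S(t_0)=y(0)$. After $t_0$, the function $p_S$ solves \eqref{ODE}, and Proposition \ref{threshold} applies.

\item For $\eps=0$, the equation reads $(G\circ y)'=C/K(t_0)$. Hence $G\bigl(y(0)\bigr)=C/K(t_0)$, that is,
\[
G\bigl(y(0)\bigr)-G\bigl(\pM(t_0)\bigr)=\frac{C-\Cu(t_0)}{K(t_0)}.
\]
The claim follows since $G$ is strictly increasing.\qedhere
\end{enumerate}
\end{proof}

\subsection{Convergence of the amounts and dates, proof of Theorem \ref{main}}

\begin{proof}[Proof of Theorem \ref{main}]
Set $\Psi(\eps,C):=\max_{t_0\in[0,T]}F(\eps,t_0,C)$. By Proposition \ref{gap}(i), $\Psi$ is continuous, $\Psi(\eps,0)<0$, and the maximum may be taken over any closed interval of length $T$. By Proposition \ref{gap}(ii),
\[
\I_S=\{C\geqslant0:\Psi(1/S,C)>0\},
\]
and the minimizers of $\I_S$ are the times $t_0\geqslant1/S$ such that $F(1/S,t_0,C_S^*)=0$.

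\begin{description}[leftmargin=1.5em]
\item[Upper bound.]
Let $C>C^*$. Proposition \ref{gap}(iii) gives $\Psi(0,C)>0$, so $\Psi(1/S,C)>0$ for $S$ large enough. For such $S$, the set $\I_S$ contains $C$ and is thus non-empty. As $C>C^*$ is arbitrary,
\begin{equation}\label{upper}
\limsup_{S\to+\infty}C_S^*\leqslant C^*.
\end{equation}

\item[Existence of a minimizer.]
Let $\I_S\neq\emptyset$. By continuity $\Psi(1/S,C_S^*)\geqslant0$, which forces $C_S^*>0$. Since $\Psi(1/S,\cdot)\leqslant0$ in $[0,C_S^*)$, we get
\begin{equation}\label{zero}
\Psi(1/S,C_S^*)=0.
\end{equation}
Any $t_0\in[1/S,1/S+T]$ at which this maximum is attained is a minimizer of $\I_S$. This proves (i).

\item[Passage to the limit.]
Let $S_n$ and $t_n$ be as in (iii), so that $F(1/S_n,t_n,C_{S_n}^*)=0$. The sequence $(t_n,C_{S_n}^*)$ is bounded by \eqref{upper}. If $(t_\infty,C_\infty)$ is one of its accumulation points, then $F(0,t_\infty,C_\infty)=0$ by continuity. Proposition \ref{gap}(iii) and \eqref{upper} yield
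\[
C^*\leqslant\Cu(t_\infty)=C_\infty\leqslant C^*.
\]
Hence $C_{S_n}^*\to C^*$, and every accumulation point of the bounded sequence $(t_n)$ minimizes $\Cu$. This proves (iii). It also proves (ii), since by (i) minimizers can be chosen along any sequence $S_n\to+\infty$, for $n$ large.\qedhere
\end{description}
\end{proof}

\subsection{Description of the minimizers, proof of Proposition \ref{meaning}}

\begin{proof}[Proof of Proposition \ref{meaning}]
Clearly (b) implies (a). If (c) holds, then $F(1/S,t_0,C_S^*)\geqslant0$ by continuity, and \eqref{zero} gives (a).

Now assume (a), and set $J:=[t_0-1/S,t_0]$. If $w\in\mathcal{C}^1(J)$ has a positive derivative at each of its zeros, then it has at most one zero, and is negative before it and positive after it. We apply this twice.

The function $w=p_S^*-\pM$ vanishes at $t_0$, and $w'=C_S^*S\,g(\pM)/K>0$ at each of its zeros in $J$. So $p_S^*<\pM$ in $J\setminus\{t_0\}$. Before $J$ we have $p_S^*=0<\pM$, and after $t_0$ the two functions coincide by uniqueness. This is (b).

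For $C>C_S^*$, let $p_S$ solve \eqref{control}. The function $w=p_S-p_S^*$ vanishes at $t_0-1/S$, and $w'=(C-C_S^*)S\,g(p_S^*)/K>0$ at each of its zeros in $J$. So $p_S(t_0)>p_S^*(t_0)=\pM(t_0)$, which gives (c).
\end{proof}

\end{document}
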